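\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pb{\mathbb P}
\def\eps{\varepsilon}
\def\Pl{P_{\mathrm{loss}}}
\def\Cc{\mathcal C}

\begin{document}

\title{The optimal light-traffic loss exponent in a\\ Poisson-Voronoi retransmission network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a static Poisson-Voronoi downlink in dimension $d\ge2$, with Rayleigh fading and with interference between cells only, where each link receives packets at rate $p$ and can store $K$ of them. For power-law path loss without noise, the mean-field analysis of Kaj and Morozova gives the loss probability $p^{(2+o(1))K}$. We determine the best loss exponent that scheduling and uncapped power control can achieve in the actual interacting network, when fading and arrivals are not known in advance. As $p\to0$ and $K\to\infty$, the smallest loss probability is $p^{(1+o(1))H}$, where $H=\min\{4K,\,2/((d-1)p)\}$. Thus the mean-field exponent can be doubled, and no more, until the loss meets a floor caused by base stations in convex position. Any fixed fraction less than one of the optimal exponent is attained with a single power level and bounded mean delay.
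\end{abstract}

\section{Introduction}

Kaj and Morozova \cite{KM} give a tractable description of a cellular downlink in which failed transmissions wait in buffers and are sent again. They replace the interacting buffers by a mean field and compute loss and delay from a balance equation. Below a critical data rate, the resulting loss probability decays geometrically in the buffer size and vanishes for an infinite buffer. We ask how far such reliability figures can be improved in the network itself, if the retransmission rule may be replaced by any other. For light traffic and large buffers we answer on the logarithmic scale, with a lower bound for all protocols and a protocol that matches it.

The Poisson-Voronoi downlink without queues is analyzed in \cite{ABG}. Once queues are added to a static Poisson network with uncoordinated transmitters, a positive fraction of them is unstable at every positive arrival rate \cite{ZHQZ,FB}. This fraction has been bounded through dominant and favorable systems, and approximated through fixed-point equations \cite{ZHQZ,YQ,YQP}. These results concern a given access rule. Guarantees for all links, with or without scheduling, are known under spatial regularity conditions that exclude Poisson processes \cite{FB,FBR}. For a fixed finite set of queues sharing a server, overflow exponents and the optimality of rules of longest-queue type are the subject of a large deviations literature, e.g.\ \cite{BPT,SR,GCS}. We know of no earlier determination of the optimal loss exponent in a Poisson network. There the number of competing queues is unbounded, and rare node configurations must be weighed against rare traffic patterns.

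\subsection{Buffers, scheduling and cell geometry}

We keep the ingredients of \cite{KM}. Users connect to the nearest base station, every link has its own buffer of size $K$, and packets arrive with probability $p$ per slot. Links in the same cell may be active together and do not disturb each other. We drop two approximations made there, namely that links are active independently and that the interfering emitters form a Poisson field. The dimension is $d\ge2$. A protocol may be centralized, may use any powers, and may know all positions and the entire past. It does not know the current or future fading, or future arrivals.

Our main result, Theorem \ref{thm:main}, is that the smallest loss probability $L^*(p,K)$ satisfies
\[
 \ln\frac1{L^*(p,K)}\sim\min\Big\{4K,\frac{2}{(d-1)p}\Big\}\ln\frac1p
\]
as $p\to0$ and $K\to\infty$, at any relative speed and with $K=\infty$ allowed. The decoding threshold, the path loss parameters and the user density do not appear. The term $4K$ comes from two neighboring links that both receive a burst of $2K$ packets. The other term comes from about $1/p$ base stations that surround a hole and all serve users deep inside it. In the plane, buffers beyond $1/(2p)$ packets therefore do not improve the exponent. For comparison, we show that the rule of \cite{KM}, which retransmits at every opportunity, has loss probability at least $(cp)^{K+1}$ in the actual network.

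Most of the work goes into showing that there is no cheaper obstruction. Our protocol shapes the traffic of each link with a leaky bucket, as in \cite{Cruz}. Most links are then served by random access within length classes, a device from SINR scheduling \cite{GOW}. Bursts, and the rare stations that cannot be served in this way, are handled by a local longest-queue rule. An inversion argument reduces the count of these rare stations to B\'ar\'any's estimate for random points in convex position \cite{Ba01}.

\section{Network model}

\subsection{Cells and links}

Users and base stations are independent Poisson processes $\Phi_{\mathrm{UE}}$ and $\Phi_{\mathrm{BS}}$ in $\R^d$, $d\ge2$, with intensities $\lambda_0,\lambda_1>0$. Put
\[
 w=\lambda_0/\lambda_1,\qquad \gamma=2/(d-1)\le2 .
\]
The unit of length is chosen so that the open ball $B(x,r)$ contains on average $r^d$ stations. A user $u$ is served by the nearest station $b(u)$. We identify the user with its link, of length $\ell(u)=|u-b(u)|$. Thus $B(u,\ell(u))$ contains no station.

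The attenuation function is that of \cite{KM},
\[
 a(r)=\frac{1+\kappa}{r^\beta+\kappa},\qquad \beta>d,\quad\kappa\ge0 .
\]
The relative gain of link $v$ at user $u$ is
\[
 g(u,v)=a(|u-b(v)|)/a(\ell(u))\le1\quad\text{if } b(v)\ne b(u),
\]
and $g(u,v)=0$ if $b(v)=b(u)$.

\subsection{Signal to interference and noise ratio}

Suppose that in a given slot each link $v$ uses power $P_v\ge0$. A transmission on $u$ succeeds if
\[
 \frac{P_uS_{uu}}{\sum_vP_vS_{uv}\,g(u,v)+\sigma^2/a(\ell(u))}>T,
\]
where $T>0$ and $\sigma^2\ge0$. The fading variables $S_{uv}$ are exponential with mean one, and independent over pairs and slots. Given the positions and powers, the success probability of an active link is
\[
 U_u=e^{-T\sigma^2/(P_ua(\ell(u)))}\prod_v\frac1{1+Tg(u,v)P_v/P_u}.
\]
Hence
\begin{equation}\label{eq:upper}
 U_u\le\frac{P_u}{P_u+T\sum_vg(u,v)P_v},
\end{equation}
and, if all active links use the same power $P$,
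\begin{equation}\label{eq:lower}
 1-U_u\le\frac{T\sigma^2}{Pa(\ell(u))}+T\sum_{v\text{ active}}g(u,v).
\end{equation}

\paragraph{Protocols}
The buffers start empty. In each slot $t\ge1$ each link receives a packet with probability $p$, independently. A \emph{protocol} then chooses, for every link, a power and at most one packet to send. It may also discard packets or send dummies. Its choices are measurable functions of the positions, the past, the current arrivals and independent randomness. At most $K$ packets may remain on a link at the end of a slot, where $1\le K\le\infty$. The rule of \cite{KM}, in which every link that has a packet sends with unit power, will be called \emph{persistent}.

\paragraph{Loss and latency}
Let $N(\rho,t)$ count the packets delivered in slots $1,\dots,t$ to users in $B(0,\rho)$. The loss probability is one minus the ratio of throughput to data rate,
\[
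 \Pl=\limsup_{\rho\to\infty}\,\limsup_{t\to\infty}
 \Big(1-\frac{\E N(\rho,t)}{pt\,w\rho^d}\Big).
\]
We let $L^*(p,K)$ be its infimum over all protocols. It is nonincreasing in $K$. The \emph{latency} is the mean time from the arrival of a packet until it is delivered or discarded, averaged in the same way.

By the Mecke formula \cite[Ch.~4]{LP}, both quantities are averages over the position of a \emph{tagged} user added to $\Phi_{\mathrm{UE}}$. Positive constants $c,C$ depend only on $d,w,\beta,\kappa,T$ and on any subscript shown. They may change from line to line.

\subsection{Stations in convex position}

The first lemma constructs $n$ cells that all interfere strongly with each other. In the plane its factor $n^{-2n}$ is familiar from the probability that a Poisson-Voronoi cell has $n$ sides \cite{Hil}.

\begin{lemma}\label{lem:ring}
Let $n\ge2$ and $m\ge1$. With probability at least $(c_mn^{-\gamma})^n$, the ball $B(0,n^{1/d})$ contains $m$ users from each of $n$ cells, such that $g(u,v)\ge4^{-\beta}$ for any two of these users in different cells.
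\end{lemma}

\begin{proof}
Put $r=n^{1/d}$ and $\hat x=x/|x|$. Choose unit vectors $e_1,\dots,e_n$ at mutual distances at least $s=cn^{-1/(d-1)}\le1$. Within the cone $|\hat x-e_i|\le s/8$, let
\begin{align*}
 G_i&=\{r\le|x|\le r(1+s^2/20)\},\\
 G_i'&=\{r/4\le|x|\le r/2\}.
\end{align*}
Then $|G_i|\ge cr^ds^{d+1}\ge cn^{-\gamma}$ and $|G_i'|\ge cr^ds^{d-1}\ge c$. Require that each $G_i$ contain exactly one station $x_i$, that $B(0,2r)$ contain no other station, and that each $G_i'$ contain at least $m$ users. This has probability at least
\[
 e^{-2^dn}\prod_{i=1}^n\big(c_m\lambda_1|G_i|\big)\ge(c_mn^{-\gamma})^n.
\]

Let $u\in G_i'$ and $j\ne i$. The identity
\[
 |u-x|^2=(|x|-|u|)^2+|x||u|\,|\hat x-\hat u|^2
\]
gives
\begin{align*}
 |u-x_i|^2&\le(r-|u|)^2+r^2s^2/10+2r|u|s^2/16,\\
 |u-x_j|^2&\ge(r-|u|)^2+9r|u|s^2/16.
\end{align*}
The second bound exceeds the first by at least $(7/64-1/10)r^2s^2>0$. The first also gives $|u-x_i|<r$, while stations outside $B(0,2r)$ are at distance at least $3r/2$ from $u$. Hence $b(u)=x_i$. The distances from $u$ to $x_1,\dots,x_n$ all lie in $[r/2,2r]$, and $a(2r)/a(r/2)\ge4^{-\beta}$.
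\end{proof}

In the opposite direction we use the following result of B\'ar\'any \cite{Ba01}; see \cite{Ba99} for the plane. The probability that $k$ independent uniform points in a ball of $\R^d$ are all vertices of their convex hull is at most
\begin{equation}\label{eq:barany}
 (Ck^{-\gamma})^k,\qquad k\ge1,
\end{equation}
where $C$ depends only on $d$. We also use that, by convexity of $x\ln x$,
\begin{equation}\label{eq:jensen}
 \prod_{i=1}^qk_i^{k_i}\ge(k/q)^k\quad\text{if } k_1+\dots+k_q=k.
\end{equation}

\begin{lemma}\label{lem:convex}
Take $k$ independent uniform points in a unit cube. The probability that each of them lies on the boundary of an open ball of radius $1/2$ that contains none of the points is at most $(Ck^{-\gamma})^k$.
\end{lemma}

\begin{proof}
Fix a finite set $Z$ that comes within distance $1/4$ of every possible center of such a ball. Assign each point $x_i$ to some $z\in Z$ within $1/4$ of the center of its ball. Then $z$ lies in the ball and $1/4\le|x_i-z|\le3/4$.

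The inversion $x\mapsto(x-z)/|x-z|^2$ maps the complement of an open ball containing $z$ into a closed ball, and boundary to boundary. So each of the $k_z$ points assigned to $z$ is mapped to an extreme point of a ball that contains all $k_z$ images. The images are therefore in convex position, and they lie in the closed ball of radius $4$ about the origin.

The inversion expands volume where $|x-z|\le1$. By (\ref{eq:barany}), the possible $k_z$-tuples thus form a set of volume at most $(Ck_z^{-\gamma})^{k_z}$. Multiply over $z$, apply (\ref{eq:jensen}), and sum over the $|Z|^k$ assignments.
\end{proof}

\section{Performance bounds}

We begin with two lower bounds on the loss. We then define a protocol and estimate in turn the number of stations that need special treatment, the queues of a single link, and the arrivals needed to overflow a longest-queue system. These estimates bound the loss and latency of the protocol and lead to the main theorem.

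\subsection{Loss under an arbitrary protocol}

Put $T'=4^{-\beta}T$. Suppose that, in every translate of a cube $Q$, the expected number of packets that have arrived by slot $t$ and have not been delivered is at least $\theta t-o(t)$. Tiling space by such cubes gives
\begin{equation}\label{eq:tile}
 \Pl\ge\theta/(p\lambda_0|Q|).
\end{equation}

\begin{proposition}\label{prop:pair}
Let $0<p<1$ and $1\le K<\infty$. Every protocol has $\Pl\ge(cp)^{4K+1}$. The persistent protocol has $\Pl\ge(cp)^{K+1}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:ring} with $n=2$, a cube of fixed size contains, with probability at least $c$, users $u,v$ with $g(u,v),g(v,u)\ge4^{-\beta}$. If both transmit, then by (\ref{eq:upper}) a link whose power is not the larger fails with probability at least $c_1=T'/(1+T')$.

In each slot, whatever the past, there is thus probability at least $c_1p^2$ that both links receive a packet and at most one packet is delivered to the pair. Suppose this happens throughout a block of $2K+1$ slots. Then $4K+2$ packets arrive, at most $2K+1$ are delivered and at most $2K$ remain, so a packet is lost. Apply (\ref{eq:tile}) with $\theta=c(c_1p^2)^{2K+1}/(2K+1)$.

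For the persistent protocol use blocks of $K+1$ slots. Require an arrival at $v$ in the first slot, an arrival at $u$ in every slot, and failure on both links in every slot. The fading variables at $u$ and $v$ are independent, so this has conditional probability at least $p^{K+2}c_1^{2K+2}$. It forces a loss at $u$, and (\ref{eq:tile}) applies again.
\end{proof}

\begin{proposition}\label{prop:floor}
Let $0<p<1$, $\eta>0$ and $n=\lceil(1+\eta)/p\rceil$. Every protocol, even with $K=\infty$, has $\Pl\ge(c_\eta n^{-\gamma})^n$.
\end{proposition}

\begin{proof}
Take $m=\lceil(1+2/T')/\eta\rceil$ and consider the $nm$ links of Lemma \ref{lem:ring}. Let $P$ be their total power in some slot. At most one of the $n$ cells accounts for more than $P/2$, and its chosen links deliver at most $m$ packets. For an active chosen link in any other cell, (\ref{eq:upper}) gives $U_u\le2P_u/(T'P)$.

The expected number of deliveries per slot on the chosen links is therefore at most $m+2/T'$. The expected number of arrivals is $nmp\ge m+2/T'+1$. So (\ref{eq:tile}) applies with $\theta=(c_mn^{-\gamma})^n$ and $|Q|=2^dn$.
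\end{proof}

\subsection{A protocol with three queues}\label{sec:protocol}

Fix an integer $J\ge400/\gamma$ and put $\eps=1/J$. From here through Section \ref{sec:losslat} we assume that
\begin{equation}\label{eq:range}
 p\le p_0,\qquad K_0\le K\le(1-5\eps)\gamma/(4p),
\end{equation}
where $p_0$ is small and $K_0$ is large, in terms of $\eps$ and the model parameters. The constant in $O(\eps)$ depends only on $d$. An event is \emph{negligible} if its probability is at most $p^{(4-O(\eps))K}$.

Time is divided into frames of $F$ slots, where
\[
 F=\begin{cases}\lfloor p^{-3/4}\rfloor,&K\le p^{-1/2},\\
 \lfloor(1-\eps)/p\rfloor,&K>p^{-1/2}.\end{cases}
\]
We also put
\begin{gather*}
 \Lambda=\ln(1/p),\quad h=\lceil\eps K\rceil,\quad \Delta=hF,\\
 n=\lfloor(1-3\eps)F\rfloor,\quad r_*=(n\Lambda^2)^{1/d},\quad R=p^{-2J-6}.
\end{gather*}
Then $h,n,F,r_*\le1/p$ and $n\ge p^{-3/4}/2$. Moreover,
\begin{equation}\label{eq:nK}
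 \gamma n\ln n\ge4K\Lambda ,
\end{equation}
since $n/K\to\infty$ in the first case and $n\ge(1-4\eps)/p$ in the second. All transmissions use one power $P$, chosen so that $T\sigma^2/(Pa(r_*))\le R^{-\beta}$.

\paragraph{Light and heavy stations}
A link is \emph{excluded} if it is longer than $r_*$, or if its station has more than $n^2$ links of length at most $r_*$. Excluded links discard all packets. The remaining rules concern only links that are not excluded.

The \emph{scale} of a link $u$ is the smallest $r\in\{1,2,4,\dots\}$ with $\ell(u)\le r$. There are at most $\Lambda$ possible scales, all at most $2r_*$. For each of them, tile $\R^d$ by cubes of side $r$. The stations in such a cube that have a link of scale $r$ form a \emph{crowd} if they number at least $n^{1-\eps}$. A station is \emph{big} if it has more than $\Lambda^2$ links. A station and its links are \emph{heavy} if the station is big or belongs to a crowd, and \emph{light} otherwise.

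\paragraph{The queues}
Each link keeps three first-in first-out queues, called the \emph{gate}, the \emph{regular queue} and the \emph{urgent queue}. At the start of a slot the following steps are taken in order.
\begin{enumerate}
\item A packet that has spent $\Delta$ slots in the regular or the urgent queue is discarded.
\item If a frame begins, a nonempty gate moves one packet to the regular queue.
\item An arriving packet joins the gate if the gate holds fewer than $h$ packets. Otherwise the packet is \emph{urgent}. It then joins the urgent queue, unless that queue holds $K'=K-2h-1$ packets, in which case it is discarded.
\end{enumerate}
The regular queue holds at most $h$ packets, so fewer than $K$ are stored in all. No packet stays longer than $2\Delta$ slots. The gate is a function of the arrivals of its own link. In the estimates we use this function for excluded users as well.

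\paragraph{Access slots}
Suppose $t\equiv0\pmod J$. One scale is drawn uniformly for the whole network. Each light link of that scale with a nonempty regular queue sends from it with probability $\alpha=n^{-1+\eps/2}$, independently.

\paragraph{Express slots}
Suppose $t\equiv1\pmod J$. Each link sends the first packet that arrived in the $J$ slots ending with $t$, if there is one and it is still stored. A packet delivered in this way leaves a dummy in its queue, which is then treated as the packet would have been. Express slots thus have no effect on the three queues. Their purpose is to reduce latency.

\paragraph{Open slots}
All other slots are open. A station is \emph{pending} if it has an urgent packet, or if it is heavy and has a nonempty regular queue. Pending stations are ranked by the length of their longest urgent queue, with ties broken by the lexicographic order of their positions. A pending station transmits if it outranks all other pending stations within distance $R$. If it has an urgent packet, it sends from all its nonempty urgent queues. Otherwise it sends from all its nonempty regular queues.

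The stations that transmit in an open slot are more than $R$ apart, and each uses at most $n^2$ links. Since $\beta>d\ge2$, (\ref{eq:lower}) shows that a given transmission in an open slot fails with conditional probability at most
\begin{equation}\label{eq:open}
 R^{-\beta}+Cn^2(r_*/R)^\beta\le Cp^{4J+8}.
\end{equation}

\subsection{The number of heavy stations}

Add a tagged user and take its position as the origin. The estimates below do not depend on its position relative to the tilings. Put $W=B(0,Rp^{-2})$, and let $2W$ be the concentric ball of twice the radius.

\begin{lemma}\label{lem:heavy}
1) For $k\ge1$, the probability that $W$ contains at least $k$ big stations is at most $e^{-ck\Lambda^2}$.

2) For integers $k$ with $n^{1-\eps}/2\le k\le n$, the probability that more than $k$ stations in $W$ belong to crowds is at most $n^{-(\gamma-10\eps)k}$.
\end{lemma}

\begin{proof}
1) Ignore the tagged user. For each of $k$ big stations take its longest link $u$ and the station-free ball $B(u,\ell(u))$. The other links of that station have their users within $2\ell(u)$ of $u$. Go through the balls in order of decreasing radius, and keep each one that is disjoint from those already kept. The fourfold closed dilates of the kept balls cover the users of all these links.

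Now round the radii down. We obtain $j\le k$ users $u_i\in2W$ and integers $m_i\ge0$ such that the balls $B(u_i,m_i)$ are disjoint and free of stations, while the union of the balls $B(u_i,4m_i+4)$ contains at least $k(\Lambda^2-2)$ further users. By the multivariate Mecke formula and the exponential Markov inequality, the probability is at most
\[
 e^{-\theta k(\Lambda^2-2)}\sum_{j=1}^k\big(\lambda_0|2W|\,\Sigma\big)^j
\]
for any $\theta>0$, where
\[
 \Sigma=\sum_{m\ge0}\exp\{-m^d+w(e^\theta-1)(4m+4)^d\}.
\]
Fix $\theta$ so small that $\Sigma<\infty$. Since $\ln|2W|\le C_\eps\Lambda$, the claim follows.

2) Crowds of the same scale are disjoint. If some scale has at least $2n^\eps$ crowds that meet $W$, select $\lceil2n^\eps\rceil$ of them. Otherwise select all crowds that meet $W$. In either case we have at most $n^{2\eps}$ crowds, and together they contain more than $k$ stations.

Choose $k$ of these stations, omitting $b(0)$, and assign each to one selected crowd that contains it. This gives $q\le n^{2\eps}$ cubes that meet $W$, and disjoint sets of stations in them, of sizes $k_i\ge1$ with sum $k$. The cubes and sizes can be chosen in at most $\exp(C_\eps n^{2\eps}\Lambda)\le e^k$ ways. Fix one choice.

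Suppose that cube $i$ has side $r\ge2$. Each of its $k_i$ stations has a link longer than $r/2$. It therefore lies on the boundary of an open ball of radius $r/2$ that avoids the other $k_i-1$. By Lemma \ref{lem:convex}, the expected number of $k_i$-sets of stations in the cube with this last property is at most
\begin{equation}\label{eq:group}
 \frac{(\lambda_1r^d)^{k_i}}{k_i!}(Ck_i^{-\gamma})^{k_i}
 \le\big(Cn\Lambda^2k_i^{-1-\gamma}\big)^{k_i}.
\end{equation}

Suppose that cube $i$ has side $1$. Its $k_i$ stations come with $k_i$ users within distance $1$ of the cube. The expected number of pairs consisting of a $k_i$-set of stations in the cube and a $k_i$-set of such users is at most $(Ck_i^{-2})^{k_i}$. This too is bounded by the right side of (\ref{eq:group}), as $\gamma\le2$ and $k_i\le n$.

The sets for different $i$ are disjoint, and each condition involves only the points of its own sets. By the multivariate Mecke formula the bounds multiply. Using (\ref{eq:jensen}) and $k/q\ge n^{1-3\eps}/2$, the probability in question is at most
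\[
 \big(Cn\Lambda^2(k/q)^{-1-\gamma}\big)^k
 \le\big(C\Lambda^2n^{-\gamma+9\eps}\big)^k .
\]
Finally $C\Lambda^2\le n^\eps$.
\end{proof}

We record two consequences. First, consider the event
\begin{equation}\label{eq:geom}
 \begin{gathered}
 \text{the tagged link is not excluded, and}\\
 \text{$W$ contains at most $n$ heavy stations.}
 \end{gathered}
\end{equation}
Its complement is negligible. Indeed, exclusion requires that $B(0,r_*)$ contain no station or that $B(0,2r_*)$ contain at least $n^2$ other users, which has probability at most $2e^{-n\Lambda^2}$. For the heavy stations take $k=\lceil\eps n\rceil$ in part 1 and $k=\lfloor(1-\eps)n\rfloor$ in part 2. All three probabilities are at most $p^{(4-O(\eps))K}$ by (\ref{eq:nK}).

Second, taking $k=1$ in part 1 and $k=\lceil n^{1-\eps}/2\rceil$ in part 2,
\begin{equation}\label{eq:tagheavy}
 \Pb(\text{the tagged link is heavy})\le p^2 .
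\end{equation}

\subsection{Regular and urgent traffic}

\begin{lemma}\label{lem:light}
Condition on all positions and arrivals. For a light link, the probability that its regular queue is nonempty at the end of each of $i$ given consecutive frames is at most $2e^{-i\Lambda^2}$.
\end{lemma}

\begin{proof}
Let the link $u$ have scale $r$. The stations in one cube of side $r$ have at most $n^{1-\eps}\Lambda^2$ light links of scale $r$. If $|u-b(v)|\ge jr$ with $j\ge1$, then
\[
 g(u,v)\le a(jr)/a(r)\le(1+\kappa)j^{-\beta}.
\]
Also $g\le1$. Summing over cubes, the light links of scale $r$ have $\sum_vg(u,v)\le Cn^{1-\eps}\Lambda^2$. By (\ref{eq:lower}), a transmission on $u$ in an access slot fails with probability at most $R^{-\beta}+C\alpha n^{1-\eps}\Lambda^2\le1/2$.

Whatever the past, a nonempty regular queue is thus served in an access slot with probability at least $\alpha/(2\Lambda)$. Over the access slots of a frame these probabilities add up to at least $\eps F\alpha/(4\Lambda)\ge8\Lambda^2$.

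On the event of the lemma, go back to the last frame end (or time $0$) at which the queue was empty. Let $j\ge i$ frames separate that time from the end of the last given frame. Packets enter only at frame starts. So the queue is nonempty throughout these $j$ frames and is served fewer than $j$ times. By the Chernoff bound this has probability at most $e^{-j\Lambda^2}$. Sum over $j\ge i$.
\end{proof}

Fix a slot $t_0$. Let $I$ be the set of slots in $(t_0-4J\Delta,t_0+2\Delta]$, so that $|I|\le p^{-3}$. A user in $2W$ is \emph{marked} if it has an urgent arrival in $I$.

\begin{lemma}\label{lem:marked}
Outside a negligible event the following hold.
\begin{enumerate}
\item At most $9J^2\Lambda$ users are marked.
\item Together they have at most $\eps\Delta/2$ arrivals in $I$.
\item Together they have fewer than $(4-170\eps)K$ arrivals in any $10K$ consecutive slots starting in $I$.
\end{enumerate}
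\end{lemma}

\begin{proof}
Put $\xi=pF\le1-\eps$. Suppose a gate holds at least $i\ge1$ packets at a given moment. Go back to the last frame in which it was empty just after step 2, and let $j\ge1$ count the frames from that one to the current one. The gate has released $j-1$ packets since then, so these frames contain at least $i+j-1$ arrivals. The exponential Markov inequality with parameter $\ln(1/\xi)$ gives
\begin{equation}\label{eq:gate}
 \Pb(\text{gate}\ge i)\le\xi^{i-1}\sum_{j\ge1}(\xi e^{1-\xi})^j
 \le C_\eps\xi^{i-1}.
\end{equation}
An urgent arrival in a given slot requires $h+j$ arrivals in the same way, and has probability at most $C_\eps\xi^h$.

Put $V=2\lambda_0|2W|\le p^{-C_\eps}$. The expected number of $j$-sets of users in $2W$, the tagged user included, is at most $V^j$. Let
\[
 m=\lceil8J\Lambda/\ln(1/\xi)\rceil .
\]
If $K\le p^{-1/2}$, then $\xi\le p^{1/4}$ and $m\le32J$. If $K>p^{-1/2}$, then $\xi^h\le\exp(-\eps^2p^{-1/2})$ and $m\le9J^2\Lambda$. In both cases, for $K_0$ large and $p_0$ small,
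\begin{equation}\label{eq:entropy}
 \begin{gathered}
 C_\eps Vp^{-3}\le\xi^{-h/2},\\
 2V^mp^{-3}\le p^{-\eps K},\qquad 10m\le p^{-\eps}.
 \end{gathered}
\end{equation}

The gates are independent of each other and of the positions. Hence the probability that at least $m$ users are marked is at most
\[
 (C_\eps V|I|\xi^h)^m\le\xi^{hm/2}\le p^{4Jh}\le p^{4K}.
\]

For the other two claims, take a union bound over all sets of at most $m$ users in $2W$ and all starting slots. By (\ref{eq:entropy}) this costs a factor at most $p^{-\eps K}$. A fixed set has on average at most $(4J+2)mp\Delta=o(\Delta)$ arrivals in $I$. It therefore violates claim 2 with probability at most $e^{-\eps\Delta/2}\le p^{4K}$. With $N=\lceil(4-170\eps)K\rceil\ge3K$, it violates claim 3 for a fixed starting slot with probability at most
\[
 \binom{10Km}{N}p^N\le(10mp)^N\le p^{(1-\eps)N}.\qedhere
\]
\end{proof}

The constant $4$ enters through a deterministic fact about serving the longest queue. It is a pathwise, light-traffic counterpart of the overflow estimates in \cite{BPT,SR}, and it holds for any number of queues.

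\begin{lemma}\label{lem:lqf}
Finitely many queues start empty. In each slot, each queue first receives at most one packet, and then some packets depart. Suppose that, in all but at most $z$ exceptional slots, a queue that is longest after the arrivals has a departure. If some queue finally holds $k$ packets, then there have been at least $4k-7z-5$ arrivals.
\end{lemma}

\begin{proof}
Let $x_1\ge x_2\ge x_3$ be the three largest lengths, adding empty queues if necessary. We may assume $k>z$. Since $x_1$ grows by at most one per slot, there is a last nonexceptional slot $s$ over which it grows, and $x_1\ge k-z$ at the end of that slot. A longest queue had a departure in slot $s$, so two queues had the new maximal length after the arrivals. Therefore
\[
 x_1+x_2\ge2(k-z)-2\quad\text{at the end of slot } s-1.
\]

Let $s'<s$ be the last slot in which $x_1=x_2=x_3$ after the arrivals, and let $j$ be the common value. Put $s'=j=0$ if there is none. Then $s'\ge j$, so at least $j-1-z$ packets departed before slot $s'$. Hence slots $1,\dots,s'$ contain at least $4j-1-z$ arrivals. At the end of slot $s'$ we have $x_1+x_2\le2j$.

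In a slot strictly between $s'$ and $s$ we have $x_1>x_3$ after the arrivals. A departure from a longest queue then lowers $x_1+x_2$ by one. If the slot has $A$ arrivals, $x_1+x_2$ thus grows by at most $\min(A,2)-1\le A/2$, or by at most $A/2+1$ if the slot is exceptional. These slots therefore contain at least $2\,(2(k-z)-2-2j-z)$ arrivals. Add the two counts.
\end{proof}

\subsection{Loss and latency of the protocol}\label{sec:losslat}

\begin{proposition}\label{prop:loss}
Under (\ref{eq:range}), the protocol of Section \ref{sec:protocol} has $\Pl\le p^{(4-O(\eps))K}$.
\end{proposition}

\begin{proof}
It suffices to show, uniformly in $t_0$, that it is negligible for a packet to arrive at the tagged link in slot $t_0$ and be discarded. The division by $p$ is absorbed in $O(\eps)K$.

Suppose the link is light and the packet is not urgent. The packet is discarded only if the regular queue is nonempty at the end of $h$ consecutive frames, which are determined by the arrivals. By Lemma \ref{lem:light} this has probability at most $2e^{-h\Lambda^2}\le p^{4K}$. For the remaining cases we may assume (\ref{eq:geom}) and the conclusions of Lemma \ref{lem:marked}.

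\emph{Step 1: a finite cluster.}
Consider $b(0)$ together with the stations in $W$ that are heavy or serve a marked user. There are at most $1+n+9J^2\Lambda\le1/p$ of them. Join two of them if their distance is at most $R$, and let $\Cc$ be the component of $b(0)$. It lies within distance $r_*+R/p$ of the origin, so its $R$-neighborhood lies in $W$.

Put $t_1=\max(0,t_0-3J\Delta)$. Every urgent packet present between slots $t_1$ and $t_0+2\Delta$ arrived in $I$. During that period, a pending station within distance $R$ of $\Cc$ therefore belongs to $\Cc$. So in each open slot of the period, the highest ranked pending station of $\Cc$, if there is one, transmits.

Call an open slot in $I$ \emph{bad} if some transmission from $\Cc$ fails. Condition on the positions and all arrivals. These determine $\Cc$ and are independent of the fading. The cluster has at most $p^{-3}$ links, so by (\ref{eq:open}) a slot is bad with probability at most $Cp^{4J+5}$, whatever the past. The probability of $h$ or more bad slots is at most $(C|I|p^{4J+5})^h\le p^{4K}$. We may thus assume that fewer than $h$ slots are bad. The rest of the proof is deterministic.

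\emph{Step 2: the cluster empties often.}
Let $Y(s)$ be, at the end of slot $s$, the number of urgent packets in $\Cc$ plus the sum, over the heavy stations of $\Cc$, of the length of the station's longest regular queue. We claim that for each $s\in[t_0-1,t_0+2\Delta]$,
\begin{equation}\label{eq:empty}
 Y(s')=0\text{ for some } s'\ge t_1 \text{ in } (s-\Delta,s].
\end{equation}

Let $s'$ be the last zero of $Y$ in $[t_1,s]$, or $s'=t_1$ if there is none, and put $l=s-s'$. In $(s',s]$, the transmissions of each open slot that is not bad lower $Y$ by at least one. There are at least $(1-2\eps)l-2-h$ such slots. Each of the at most $l/F+1$ frame starts raises $Y$ by at most $n\le(1-3\eps)F$. Urgent arrivals add at most $\eps\Delta/2$ in total. As $Y(s)\ge0$,
\[
 \eps l\le Y(s')+\eps\Delta/2+n+h+2<Y(s')+\eps\Delta,
\]
where we used that $h$ and $F$ are large.

If $Y$ had no zero in $[t_1,s]$, then $t_1>0$ and $l\ge3J\Delta-1$. Also $Y(t_1)\le nh+\eps\Delta/2\le2\Delta$. This contradicts the last display. Hence $Y(s')=0$ and $l<\Delta$, which proves (\ref{eq:empty}).

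It follows that the tagged packet cannot remain for $\Delta$ full slots in an urgent queue, or in the regular queue of a heavy link.

\emph{Step 3: no overflow.}
The only case left is that the tagged urgent queue holds $K'\ge(1-3\eps)K$ packets at the end of slot $t_0-1$. Let $s'$ be the last earlier time at which all urgent queues of $\Cc$ were empty. By (\ref{eq:empty}), $s'\ge t_1$ and $t_0-1-s'<\Delta$, so no urgent packet of $\Cc$ expires in $(s',t_0-1]$. In every open slot of this interval that is not bad, a longest urgent queue of $\Cc$ has a departure.

Suppose the interval has at least $10K$ slots. Its first $10K$ slots then contain at least $10K(1-2\eps)-2-h\ge4K$ urgent departures, and hence at least as many urgent arrivals. Suppose instead that it is shorter. Then Lemma \ref{lem:lqf} applies with $z\le20\eps K+2+h\le22\eps K$, and gives at least
\[
 4(1-3\eps)K-154\eps K-5\ge(4-170\eps)K
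\]
urgent arrivals. In both cases the arrivals are at marked users, which contradicts claim 3 of Lemma \ref{lem:marked}.
\end{proof}

\begin{proposition}\label{prop:latency}
Under (\ref{eq:range}), the protocol of Section \ref{sec:protocol} has latency at most $C_\eps$.
\end{proposition}

\begin{proof}
We first check that $\E\sum_vg(0,v)\le C$. If $\ell(v)\le|v|/2$, then $g(0,v)\le(\ell(0)^\beta+\kappa)|v/2|^{-\beta}$. For a user at a given point $v$, therefore,
\[
 \E g(0,v)\le\min\{1,\;C|v|^{-\beta}+e^{-|v/2|^d}\},
\]
which is integrable over $\R^d$.

Condition on an arrival at the tagged link in slot $t_0$. Consider the block of $J$ slots that contains $t_0$ and ends with an express slot. Let $G$ be the event that the tagged link is not excluded and either has a second arrival in the block, or would fail in the express slot if all links with an arrival in the block were active. Outside $G$ the packet leaves within $J$ slots. By (\ref{eq:lower}),
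\[
 \Pb(G)\le Jp+R^{-\beta}+TJp\,\E\sum_vg(0,v)\le C_\eps p.
\]
The content $X$ of the tagged gate just before the block is independent of $G$, and $\E X\le C_\eps$ by (\ref{eq:gate}).

On $G$ the packet leaves within $(X+J+1)F$ slots, with three exceptions. The link may be heavy, the packet may be urgent, or the link may be light with a nonempty regular queue at the end of the frame in which the packet is released. Each has probability at most $p^2$. This follows respectively from (\ref{eq:tagheavy}), from the bound $C_\eps\xi^h\le p^3$ implied by (\ref{eq:entropy}), and from Lemma \ref{lem:light}. No packet stays longer than $2\Delta\le2p^{-2}$ slots. The mean stay is thus at most
\[
 J+C_\eps pF(\E X+J+1)+6\le C_\eps.\qedhere
\]
\end{proof}

\subsection{The optimal loss probability}

The preceding bounds combine to give the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge2$, $\beta>d$, $w,T>0$ and $\kappa,\sigma^2\ge0$ in the model of Section II, and put
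\[
 H=H(p,K)=\min\Big\{4K,\frac2{(d-1)p}\Big\}.
\]
For every $\eta\in(0,1)$ there are $p_0>0$ and $K_0,D_0<\infty$ such that
\[
 p^{(1+\eta)H}\le L^*(p,K)\le p^{(1-\eta)H}
\]
whenever $0<p\le p_0$ and $K_0\le K\le\infty$. The upper bound is achieved by a protocol with latency at most $D_0$, in which all transmissions use the same power. If $\sigma^2=0$, this power can be one.
\end{theorem}

\begin{proof}
For small $p$ and large finite $K$, Proposition \ref{prop:pair} gives $L^*\ge p^{(1+\eta)4K}$. For small $p$ and every $K$, Proposition \ref{prop:floor} with $\eta/2$ in place of $\eta$ gives $L^*\ge p^{(1+\eta)\gamma/p}$. Together these prove the lower bound.

For the upper bound, run the protocol of Section \ref{sec:protocol} with buffer size
\[
 \tilde K=\min\{K,\lfloor(1-5\eps)\gamma/(4p)\rfloor\}.
\]
For small $p$ this satisfies (\ref{eq:range}), and $4\tilde K\ge(1-6\eps)H$. Proposition \ref{prop:loss} gives $\Pl\le p^{(1-O(\eps))H}$. Choose $\eps$ small in terms of $\eta$ and $d$, and apply Proposition \ref{prop:latency}.
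\end{proof}

The theorem gives an asymptotic answer to a design question of the kind discussed in \cite{KM}, namely which data rates and buffer sizes meet a preset loss requirement.

\begin{corollary}
Let $p_{\max}(y)$ be the supremum of the rates $p$ with $L^*(p,\infty)\le e^{-y}$. As $y\to\infty$,
\[
 p_{\max}(y)\sim\frac2{d-1}\,\frac{\ln y}{y}.
\]
At the rate $p=\theta p_{\max}(y)$, with $\theta\in(0,1)$ fixed, the smallest $K$ for which $L^*(p,K)\le e^{-y}$ is asymptotic to $y/(4\ln y)$.
\end{corollary}

\begin{proof}
By Proposition \ref{prop:floor}, $p_{\max}(y)\to0$. The function $\gamma p^{-1}\ln(1/p)$ is decreasing. For any fixed $\theta>0$ it is asymptotic to $y/\theta$ when $p\sim\theta\gamma(\ln y)/y$. Theorem \ref{thm:main} now gives the first claim.

For $\theta<1$ the loss floor is below $e^{-y}$, and $\ln(1/p)\sim\ln y$. By the theorem and monotonicity in $K$, the smallest admissible $K$ satisfies $4K\ln y\sim y$.
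\end{proof}

\section{Analysis of some cases}

\subsection{Comparison with the mean field, $\kappa=\sigma^2=0$}

In the reference case of \cite{KM}, the throughput at busy-link probability $q$ is $V_T(q)=q/(1+C_0q)$, with a constant $C_0$ that depends on $T$, $\beta/d$ and $w$. By Theorem 1 and Corollary 1 there, the mean-field loss probability is
\[
 \pi_K=(1-q^*)\Big(\frac{C_0\,p\,q^*}{1-p}\Big)^K,
\]
where $q^*\ge p$ and $V_T(q^*)\le p$. Thus $q^*=p(1+O(p))$, and $\pi_K=p^{(2+o(1))K}$ as $p\to0$, uniformly in $K$.

By Proposition \ref{prop:pair}, the actual loss of the persistent protocol is at least $p^{(1+o(1))(K+1)}$. For $K\ge2$ and small $p$ the mean-field value is therefore too optimistic for that protocol.

Other protocols can do better. Let $p\to0$ and $K\to\infty$ with $(d-1)pK\to x\in[0,\infty]$. Theorem \ref{thm:main} gives
\[
 \frac{\ln L^*(p,K)}{\ln\pi_K}\longrightarrow\min\{2,1/x\}.
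\]
For $x\le1/2$, the best protocol squares the mean-field loss probability on the logarithmic scale. For $1/2<x<1$ it still improves on it. For $x>1$ no protocol reaches it.

\subsection{Infinite buffer, the case $K=\infty$}

In the same reference case, the mean-field model has no loss for $p<1/(1+C_0)$. By Proposition \ref{prop:floor}, no protocol achieves this in the static network at any $p>0$. In the plane,
\[
 L^*(p,\infty)=p^{(2+o(1))/p},\qquad p\to0,
\]
and a buffer of $\lfloor1/(2p)\rfloor$ packets has the same exponent.

\subsection{Bounded power, or one link per station}

Two assumptions are essential for the upper bound in Theorem \ref{thm:main}.

The first is that the power may grow as $p\to0$ when $\sigma^2>0$. Polynomial growth in $1/p$ suffices. Under a fixed cap, a link longer than $(A\ln(1/p))^{1/\beta}$ has success probability at most $p/2$, for small $p$ and a constant $A$ that depends on the cap and the model parameters. Such a link loses at least half its packets, so every protocol has
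\[
 \Pl\ge\tfrac12\exp\{-(A\ln(1/p))^{d/\beta}\}.
\]

The second is that the links of a cell may be active together. This is the reading of \cite{KM} that corresponds to its interferer intensity $\lambda_0$. Suppose instead that a station can send only one packet per slot, and let $wr^d=4/p$. With probability $e^{-O(1/p)}$, the only station in $B(0,4r)$ lies in $B(0,r)$, and $B(0,r)$ contains at least $2/p$ users. That station serves all of them and is overloaded. By (\ref{eq:tile}), every protocol then has $\Pl\ge e^{-O(1/p)}$.

Finally, the theorem is asymptotic. The protocol coordinates stations over distances that are a large power of $1/p$, and we have not optimized $p_0$, $K_0$ or $D_0$. We do not determine the optimal exponent for fixed $K$, or for $d=1$.

\end{document}
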